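# Broadcast-Efficient Split Federated Learning: Coded Gradient Aggregation and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient aggregation has been proposed to remove two costs of Split Federated Learning (SFL): sending each client its own gradient, and aggregating the client-side models. Its analysis assumes that the resulting gradient error is bounded by an unspecified increasing function of the client-side model size. We determine this dependence for the best possible protocol. Consider $N$ clients with identically distributed data, $\phi$ client-side parameters, smashed data of width $k$, and $m$ samples per client per round. When $\phi\ge k/\Gamma$, and up to logarithmic factors in both the bound and its range $1/m\lesssim\Gamma\lesssim1$, keeping the squared gradient error below $\Gamma$ throughout training takes

$$\frac1\Gamma\min\Big\{Nk,\;k+\frac{\phi}{m}\Big\}$$

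broadcast bits per round. The second term is attained by a coded aggregation scheme in which clients decode with the Jacobians of their own unlabeled inputs. It keeps the client-side models exactly equal and reaches an approximate stationary point in a number of rounds that grows as $\sqrt\phi$. The converse allows unlimited uplink and computation, and it also bounds test error. Thus, in the worst case, the server must either serve the clients separately or pay the price of synchronizing their models.

## I. Introduction

SFL divides a learning model between clients and a server [2]. Clients upload smashed data, receive the corresponding gradients, and average their client-side models. The feedback grows with the number of clients $N$, and the averaging grows with the client-side model size $\phi$.

Liang et al. [1] proposed SFL with Gradient Aggregation (SFL-GA) to remove both costs. The server broadcasts one averaged smashed-data gradient, and the client-side models are taken to remain identical. The gradient error is assumed to be at most a nondecreasing function $\Gamma(\phi)$, which then drives both the convergence bound and the choice of cutting point.

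However, each client propagates the broadcast through its own Jacobian. For example, take smashed data $z=wx$, loss $-yz$, and one uniform sign $x=y$ per client. The true gradient is $-1$, whereas the aggregated one has mean $-1/N$. Clients with opposite inputs also move in opposite directions. The underlying question therefore remains: can some short broadcast replace both individual feedback and model aggregation, and must its length depend on $\phi$?

### A. Related Work

Pal et al. [3] broadcast an averaged cut-layer gradient, and Lin et al. [4] aggregate last-layer gradients. Other works compress the individual cut-layer messages [5]–[7]. These are analyses of particular schemes.

Shared-seed zeroth-order methods [8], [9] keep model copies identical by exchanging a few scalars. Their updates lie in the span of public random directions. Since $b$ such directions capture an expected fraction $b/\phi$ of a gradient's energy, an accurate gradient needs $\Omega(\phi)$ scalars.

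The closest coding results concern mean estimation with side information [10], [11]. There, the decoder already has a vector near the target. An SFL client has no such vector, because it cannot evaluate the server's loss. We construct this side information for all clients at once. We then reach exact agreement by the sampling method of Braverman and Rao [12], in the Poisson form of [13]. Our decoding filter is a product of Kaczmarz-type steps [14].

Our converse is related to replicability [15], agreement distillation [16], and the geometry of the odd-cycle game [17], although it imposes no agreement requirement on the clients. Broadcast by a fully informed coordinator is studied in [18]. Programming a computation into gradient descent appears in [19].

### B. Motivation and Contribution

We treat the design goal of [1] as a coding problem over all protocols. To our knowledge, its optimal cost was not known.

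- **Coded gradient aggregation.** A broadcast of $\tilde O((k+\phi/m)/\Gamma)$ bits gives every client the same $\Gamma$-accurate gradient. It needs no shared data, and the clients' conditional label distributions may differ arbitrarily.
- **Convergence without model aggregation.** With fixed resources per round, there is no error floor, and the number of rounds grows only as $\sqrt\phi$.
- **A converse for every protocol.** We construct tasks that inexact gradient descent learns in $O(\log\phi)$ steps, but on which a short broadcast leaves the test error near chance.
- **The optimal resource tradeoff.** The bounds match in $N,k,\phi,m$ and $\Gamma$ simultaneously, up to logarithmic factors.

Section II gives the model and the scheme. Section III states the convergence result and the converse, and Section IV derives the tradeoff. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes in asymptotic notation hide polylogarithmic factors.

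## II. System Model

### A. Learning Model

Fix a cutting point. The client-side model $w\in\mathbb R^\phi$ maps an input $x$ to smashed data $f(w;x)\in\mathbb R^k$. The server has a model $\theta$ and a loss $\ell(z,\theta;y)$. Client $n$ samples from $P_n$. With $P=\frac1N\sum_nP_n$, the objective is

$$F(w,\theta)=\mathbb E_{(x,y)\sim P}\,\ell(f(w;x),\theta;y).$$

Let $J\in\mathbb R^{k\times\phi}$ be the Jacobian of $f$ and let $s=\nabla_z\ell$. Then $\nabla_wF=\mathbb E[J^\top s]$.

### B. Communication and Computation Model

The architecture $f$, the initial client-side model, the step size $\eta$, and a source of randomness are public. Clients do not know the data distributions or the server-side model and loss.

In each round, every client receives $m$ fresh samples, and the server broadcasts $B$ bits on a fixed schedule. Uplink messages are unrestricted and may be interleaved with the broadcast. Clients hear only the broadcast, so individual feedback and model downloads both count toward $B$.

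Client $n$ forms a vector $\hat g_t^n$ and sets $w_{t+1}^n=w_t^n-\eta\hat g_t^n$. The server may then update $\theta_t$. A protocol has *distortion $\Gamma$ over $T$ rounds* if

$$\frac1N\sum_{n=1}^N\mathbb E\big\|\hat g_t^n-\nabla_wF(w_t^n,\theta_t)\big\|^2\le\Gamma,\qquad 0\le t<T.\tag{1}$$

This plays the role of $\Gamma(\phi)$ in [1], with sampling noise included. Each client is evaluated at its own model, so (1) does not require the models to agree.

### C. Coded Gradient Aggregation Framework

When all clients hold the same $w$, a round of Coded Gradient Aggregation (CGA) has three steps.

1. **Sampled feedback.** The server broadcasts quantized smashed-data gradients for $\tilde O(1/\Gamma)$ samples in total. Their owners backpropagate them, obtaining additive shares of a gradient estimate.
2. **Sketch aggregation and decoding.** The server sums short random sketches of these shares and broadcasts the result. Each client removes most of the sketching noise using its own Jacobians. This is repeated on the residual $O(\log(2/\Gamma))$ times.
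3. **Synchronization.** The clients' estimates are now very close to one another. A broadcast hash lets all of them select exactly the same nearby vector.

Step 2 works because $\mathbb E[J^\top J]$ has trace at most $k$, however large $\phi$ is. It requires neither labels nor the server-side model.

## III. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1 (Smoothness).** The gradient of $F$ is $L$-Lipschitz.

**Assumption 2 (Bounded derivatives).** Everywhere, $\|J\|\le1$ and $\|s\|\le1$.

**Assumption 3 (Input heterogeneity).** The input marginals satisfy $\int(\sqrt{dP_n^x}-\sqrt{dP^x})^2\le\zeta^2$ for every $n$.

Assumption 3 does not restrict the distribution of the label given the input. We first bound the cost of one round.

**Lemma 1.** *Let Assumptions 2 and 3 hold, let $\Gamma,p\in(0,1)$, and put $\lambda=\ln(3N\phi km/p)$. Suppose that $1/m+\zeta^2\le c\Gamma/\lambda^6$ and that all clients hold the same $w$. Then CGA broadcasts at most*

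$$\frac{C\lambda^5}{\Gamma}\Big(k+\phi\Big(\frac1m+\zeta^2\Big)\Big)$$

*bits. With probability at least $1-p$, all clients output the same vector $\hat g$, and $\|\hat g-\nabla_wF\|^2\le\Gamma$.*

*Proof.* See Appendix A. ∎

Pooling several rounds into one update gives convergence for any per-round budget.

**Theorem 2.** *Let Assumptions 1–3 hold with $\zeta=0$. Suppose that $F(w_0,\theta_0)-\inf F\le\Delta$ and that one-sample server-side gradients have variance at most one. For any $B,m\ge1$ and $\epsilon,p\in(0,1)$, CGA performs $T=\lceil6L\Delta/\epsilon^2\rceil$ updates in*

$$R=\tilde O\Bigg(T\bigg(1+\frac1{m\epsilon^2}+\frac{k}{B\epsilon^2}+\frac1\epsilon\sqrt{\frac{\phi}{mB}}\bigg)\Bigg)\tag{2}$$

*rounds. On an event $\mathcal G$ of probability at least $1-p$, all client-side models are equal after every update. Moreover,*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1T\sum_{t<T}\|\nabla F(w_t,\theta_t)\|^2\Big]\le\epsilon^2.$$

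*Proof.* Pool $r$ rounds per update, giving $rB$ bits and $rm$ samples per client. Apply Lemma 1 with $\Gamma=\epsilon^2/3$ and failure probability $p/T$. It suffices that

$$rm\ge C\lambda^6/\epsilon^2,\qquad rB\ge C\lambda^5\big(k+\phi/(rm)\big)/\epsilon^2,$$

and this gives (2). Let $\mathcal G$ be the event that every application succeeds.

While the clients agree, their smashed data give an unbiased server-side gradient with variance at most $1/(Nrm)\le\epsilon^2/3$. A joint step of size $1/L$ with gradient error $e_t$ satisfies

$$F_{t+1}\le F_t-\frac1{2L}\|\nabla F_t\|^2+\frac1{2L}\|e_t\|^2.$$

Sum over $t$, multiply by $\mathbf 1_{\mathcal G}$, and take expectations. ∎

**Remark 1.** Broadcasting one bit per parameter takes $\phi/B$ rounds. The model size enters (2) only through $\sqrt{\phi/(mB)}$. At fixed accuracy, an entire training run can therefore use fewer broadcast bits than one model download.

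### B. Lower Bound and Scalability

In the tasks below, all clients have the same data distribution. The server's loss is frozen and linear in $z$, and it attaches a sign vector $E_y\in\{\pm1\}^{\lfloor k/2\rfloor}$ to each label $y$. The *test error* is the probability that a uniformly random client, shown the input of a fresh sample $(x,y)$, mispredicts a uniformly random coordinate of $E_y$.

**Theorem 3.** *Let $M\ge1/\Gamma$, $\lambda\ge\ln(3N\phi M)$, $\Gamma\le c/\lambda^2$, and $2\le k\le\phi\Gamma$. There is a family of such tasks satisfying Assumptions 1 and 2, with a common architecture, initialization, step size $\eta=1/(2L)$, and horizon $T_0\le C\ln(2\phi)$, for which the following hold.*

*(a) On every task, distortion $\Gamma$ over $T_0$ rounds yields test error at most $0.1$. The predictions are signs of coordinates of the smashed data.*

*(b) Suppose that a protocol uses at most $M$ samples per client and broadcasts, in total,*

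$$S\le\frac{c}{\lambda^7\Gamma}\min\Big\{Nk,\;k+\frac\phi M\Big\}\tag{3}$$

*bits. Then its test error is at least $0.4$ on some task. This holds for arbitrary predictors and any number of rounds, even if the server knows the task and all client data.*

*Proof.* See Appendices B and C. ∎

**Remark 2.** The inputs encode bits as antipodal points on circles with unknown axes, and the target is the parity of these bits. A client can learn the axes, but it cannot tell which of the two resulting classes the server calls positive. One individual bit settles this. The same bit is useless to another client, whose orientations of the many axes have an almost independent parity.

## IV. Problem Formulation and Resource Optimization

### A. Problem Formulation

We seek the smallest broadcast that sustains a given distortion:

$$\mathcal P1:\qquad B^*=\min\{B:\text{ some protocol satisfies (1) on every admissible task}\}.$$

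A task is admissible if its clients are identically distributed, Assumptions 1 and 2 hold, and $\eta\le1/L$.

**Theorem 4.** *Let $\lambda=\ln(3N\phi mT)$. Suppose that $T\ge C\ln(2\phi)$, $C\lambda^6/m\le\Gamma\le c/\lambda^2$, and $2\le k\le\phi\Gamma$. Then*

$$\frac{c}{\lambda^9}\le\frac{\Gamma B^*}{\min\{Nk,\;k+\phi/m\}}\le C\lambda^5.\tag{4}$$

*Proof.* Using the quantizer in Step 1 of Appendix A, the server can return $\lceil4/\Gamma\rceil$ gradients to each client. This gives distortion $\Gamma$ with $O(Nk/\Gamma)$ bits.

Alternatively, apply Lemma 1 in every round with accuracy $\Gamma/2$ and $p=\Gamma/(8T)$. Project all outputs onto the unit ball, which contains the true gradient. The probability of any failure is at most $\Gamma/8$, and the squared error never exceeds four. The distortion is thus at most $\Gamma$.

For the lower bound, apply Theorem 3 to the first $T_0$ rounds, with $M=m\lceil C\ln(2\phi)\rceil$. By part (a), the test error is at most $0.1$ on every task. Hence $S=BT_0$ violates (3). Since $T_0\le C\lambda$ and $M\le Cm\lambda$, the claim follows. ∎

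### B. Cutting Point and Resource Allocation

Up to logarithms, a common broadcast improves on individual feedback exactly when $\phi<Nkm$. In that regime, a cutting point $v$ affects the optimal worst-case distortion through

$$\Gamma(v)=\tilde\Theta\Big(\frac{k(v)+\phi(v)/m}{B}\Big).$$

This identifies, for the best protocol, the dependence on model size postulated in [1]. It also shows that a deeper cut can be better if it narrows the smashed data enough.

The dependence on $\phi$ arises only over several rounds. From a common model, Steps 1 and 2 alone attain distortion $\Gamma$ with $\tilde O(k/\Gamma)$ bits. Theorem 4 shows that, when $N$ and $\phi/(km)$ are large, no protocol sustains this for logarithmically many rounds.

The square root in (2) is also necessary for learning the tasks of Theorem 3. Take $\Gamma=c/\lambda^2$, $S=BR$, and $M=\max\{mR,1/\Gamma\}$. Part (b) bounds $R$ from below. Part (a), with individual feedback or Lemma 1 on pooled rounds, bounds it from above. Test error $0.1$ therefore takes

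$$R=\tilde\Theta\Big(1+\min\Big\{\frac{Nk}B,\;\frac kB+\sqrt{\frac\phi{mB}}\Big\}\Big)$$

rounds.

### C. Complexity Analysis

Steps 1 and 2 run in polynomial time and upload $\tilde O(k/\Gamma)$ real numbers per client. In Step 3, only one client uploads, and it sends the hash that is then broadcast.

The sampler in Step 3 is not computationally efficient. Appendix A also gives a polynomial-time replacement. For $\zeta=0$, it changes the term $\phi/(m\Gamma)$ to $\phi/\sqrt{m\Gamma}$, which is still below one bit per parameter when $m\Gamma$ is large.

## V. Conclusion

We determined, up to logarithms, the broadcast cost of accurate client-side training in SFL. A single broadcast can keep all client-side models identical at a cost proportional to $k+\phi/m$. No protocol improves on both this scheme and individual feedback.

The converse uses a specially constructed architecture and large constants. It concerns gradient distortion and test error. Whether the same cost is necessary merely to find a stationary point remains open, as does a polynomial-time scheme attaining (4).

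## Appendix A: Proof of Lemma 1

Let $\tau=C\lambda$. Each of the following standard bounds fails with probability $O(e^{-\tau})$.

- **(F1)** The average of $S$ i.i.d. vectors of norm at most two is within $C\sqrt{\tau/S}$ of its mean.
- **(F2)** Given $S\ge C\tau$ i.i.d. vectors with second moment at most $V$, the geometric median-of-means estimator has error at most $C\sqrt{V\tau/S}$ [20].
- **(F3)** If $\xi$ is centered Gaussian with covariance at most $\nu I$ and $A\succeq0$ is fixed, then $\xi^\top A\xi\le\nu(2\operatorname{tr}A+3\tau\|A\|)\le5\tau\nu\operatorname{tr}A$. Also, $|\chi_b^2-b|\le C\sqrt{b\tau}$ for $b\ge\tau$ [21].

The proof uses $O(N\lambda^2)$ events of this failure probability, so all hold with probability at least $1-p$.

Put $g=\nabla_wF$ and $\Sigma=\mathbb E_P[J^\top J]$. Then $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le k$. Cauchy–Schwarz gives $|\langle a,g\rangle|\le\|\Sigma^{1/2}a\|$ for every $a$. Therefore

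$$g=\Sigma^{1/2}h\quad\text{for some }\|h\|\le1.\tag{5}$$

Let $t_i=4^i$, and let $t_*=t_{i_*}$ be the first of these numbers that is at least $64/\Gamma$. Set

$$\varepsilon=\frac1{3(i_*+2)\sqrt{t_*}},\qquad b=\lceil C\tau(kt_*+\varepsilon^{-2})\rceil.$$

**Step 1: Sampled feedback.** Draw $S=\lceil C\tau/\varepsilon^2\rceil\le m/2$ public uniform client indices, and one fresh sample for each. The server rounds each $s$ coordinatewise and without bias to $\hat s\in k^{-1/2}\mathbb Z^k$. Then $\|\hat s\|\le2$. The integer vector $\sqrt k\,\hat s$ has $\ell_1$ norm at most $2k$, so it takes $O(k)$ bits.

The clients now hold additive shares of $\tilde g=S^{-1}\sum J^\top\hat s$. By (F1), $\|\tilde g-g\|\le\varepsilon$.

**Step 2: Sketch aggregation and decoding.** Client $n$ starts from $g_0^n=0$. In stage $i=0,\dots,i_*$, let $r_i=\tilde g-g_i^1$ and draw a public standard Gaussian matrix $U\in\mathbb R^{b\times\phi}$.

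The server obtains $Ur_i$ by summing uploaded sketches. It clips each entry to $[-12\sqrt b,12\sqrt b]$, rounds it to the nearest multiple of $\varepsilon/4$, and broadcasts the result $q$. Every client computes $a_i=U^\top q/b$.

From $t_i$ fresh inputs, a client can apply the random matrix

$$Q=\prod_{l=1}^{t_i}(I-J_l^\top J_l).$$

Client $n$ uses $\lfloor m/(2i_*+2)\rfloor$ inputs to form independent copies of $(I-Q)a_i$. It adds their median-of-means estimate to $g_i^n$, obtaining $g_{i+1}^n$. Steps 1 and 2 together use $O(\lambda^5k/\Gamma)$ bits.

Under $P$, independence gives $\mathbb E(I-Q)=\Phi_i:=I-(I-\Sigma)^{t_i}$. Define $\bar g_i=\sum_{l<i}\Phi_la_l$. We prove by induction that

$$\|r_i\|\le6/\sqrt{t_i}.\tag{6}$$

This holds for $i=0$ because $\|\tilde g\|\le2$.

*Sketching error.* Write $r_i=\|r_i\|e$ with $\|e\|=1$, and let $z=Ue$. Given the past, $q$ depends only on $z$, which is independent of $U(I-ee^\top)$.

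By (F3), $|\|z\|^2/b-1|\le\varepsilon/12$. Hence no clipping occurs, $|\langle z,q\rangle/b-\|r_i\||\le\varepsilon$, and $\|q\|\le12\sqrt{b/t_i}$. It follows that

$$\|a_i-r_i-\xi_i\|\le\varepsilon,\qquad\text{where }\xi_i=(I-ee^\top)U^\top q/b.$$

Given the past and $z$, the vector $\xi_i$ is centered Gaussian with covariance at most $\nu_iI$, where $\nu_i=144/(t_ib)$.

*Decoding error.* The matrix $I-Q$ has norm at most two and rank at most $t_ik$. Apply (F3) to $A=\mathbb E[(I-Q)^\top(I-Q)]$ under each of $P,P_1,\dots,P_N$. In every case,

$$\mathbb E_Q\|(I-Q)a_i\|^2\le8(\|r_i\|+\varepsilon)^2+40\tau\nu_it_ik\le C/t_i.\tag{7}$$

By (F2), each client estimates its own mean of $(I-Q)a_i$ to within $C\lambda/\sqrt m$.

The squared Hellinger distance between the laws of $t_i$ inputs under $P_n$ and under $P$ is at most $t_i\zeta^2$. By Cauchy–Schwarz and (7), the client's mean is therefore within $C\zeta$ of $\Phi_ia_i$. Summing over the stages gives

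$$\|g_{i+1}^n-\bar g_{i+1}\|\le\beta:=C\lambda^2\sqrt{1/m+\zeta^2}\le\varepsilon,\tag{8}$$

where the last inequality follows from the hypothesis of the lemma.

*Residual.* Put $e_i=g-\bar g_i$. Then $\|r_i-e_i\|\le2\varepsilon$, so $a_i=e_i+p_i+\xi_i$ with $\|p_i\|\le3\varepsilon$. Unrolling $e_{i+1}=e_i-\Phi_ia_i$ yields

$$e_{i+1}=(I-\Sigma)^{t_0+\dots+t_i}g-\sum_{l\le i}A_{l,i}(p_l+\xi_l),\qquad A_{l,i}=(I-\Sigma)^{t_{l+1}+\dots+t_i}\Phi_l.$$

For $u\in[0,1]$ we have $u(1-u)^{2t}\le1/t$. With (5), this bounds the first term by $t_i^{-1/2}$. Since $1-(1-u)^t\le\min\{1,tu\}$, it also gives $\operatorname{tr}A_{l,i}^2\le kt_l^2/t_i$. (For $l=i$, use $\Phi_i^2\preceq t_i\Sigma$.) By (F3) and the choice of $b$,

$$\sum_{l\le i}\|A_{l,i}\xi_l\|\le\sum_{l\le i}\sqrt{\frac{720\tau kt_l}{bt_i}}\le t_i^{-1/2}.$$

The terms $p_l$ contribute at most $3(i_*+1)\varepsilon$. Thus $\|e_{i+1}\|+2\varepsilon\le3/\sqrt{t_i}$, which proves (6) for $i+1$.

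The final estimates $g^n=g^n_{i_*+1}$ satisfy

$$\|g^n-g\|\le\tfrac38\sqrt\Gamma,\qquad\|g^n-g^1\|\le2\beta.\tag{9}$$

**Step 3: Synchronization.** We follow [12], [13]. Let $\pi_n$ be the density of $\mathcal N(g^n,\nu I)$, with $\nu=\Gamma/(8\phi+12\tau)$, and put $D=2\beta^2/\nu$.

Draw a public unit-rate Poisson process on $\mathbb R^\phi\times\mathbb R_+$. Give each point an independent uniform hash of length $H=\lceil\log_2(\tau e^{2D+2\tau})\rceil$. Client 1 selects the point $(Y,V)$ minimizing $V/\pi_1(Y)$, and the server broadcasts its hash. Then $Y\sim\pi_1$, and $V/\pi_1(Y)$ is a standard exponential variable.

Client $n$ looks for this hash among the points $(u,v)$ with $v\le\tau e^{2D+\tau}\pi_n(u)$. The variable $\ln(\pi_1(Y)/\pi_n(Y))$ is Gaussian with some mean $D_n\le D$ and variance $2D_n$. It exceeds $2D+\tau$ with probability at most $e^{-\tau}$. So the selected point is a candidate except with probability $2e^{-\tau}$.

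The expected number of candidates is $\tau e^{2D+\tau}$, so a false match has probability at most $e^{-\tau}$. Outside these events, all clients output $\hat g=Y$. By (F3) and (9), $\|Y-g\|\le\sqrt\Gamma$. Finally,

$$H=O\big(\lambda+\lambda^4\phi(1/m+\zeta^2)/\Gamma\big).\qquad∎$$

*Polynomial-time replacement for Step 3.* Round every $g^n$ to a common grid of spacing $\sqrt{\Gamma/\phi}$, with independent uniform coordinate shifts. The rounding error is at most $\sqrt\Gamma/2$. By (9) and a Chernoff bound, client $n$ disagrees with client 1 in $O(\beta\phi/\sqrt\Gamma+\tau)$ coordinates, each by $O(\sqrt\phi)$ grid steps. A Reed–Solomon syndrome over a prime field of size $\Theta(\phi)$ corrects these with $O(\lambda)$ bits per disagreement.

## Appendix B: A Parity Task Learned by Inexact Gradient Descent

Symbols introduced in Appendix A are reused here with new meanings. Fix $d\ge1$ and hidden angles $\alpha\in(\mathbb R/2\pi\mathbb Z)^d$. An input and its class are

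$$x=\alpha+\pi b+\xi\pmod{2\pi},\qquad\varsigma=(-1)^{b_1+\dots+b_d},\tag{10}$$

where $b\in\{0,1\}^d$ has any distribution and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $b$. Set

$$\delta=10^{-3},\quad j_*=\lceil\log_2(2d/\delta)\rceil,\quad\rho=\frac1{8(j_*+1)},\quad r_j=2^{1-j}\frac{\sqrt d}\delta.$$

Note that $r_{j_*}\le1/\sqrt d$. Call a sample *regular* if $\|\xi\|_\infty\le\rho/2$.

**Lemma 5.** *There are absolute constants $L_0,C_f$ and $\varepsilon_0\le0.05$, a horizon $T_0=O(\log2d)$, and functions $f_1,f_2$ of $(w,x)$ with the following properties.*

*The dimension of $w$ is $O(d\log^22d)$. The functions and the initial point $w_0$ do not depend on $\alpha$. Their gradients have norm at most $C_f$, and $F_0=\mathbb E[f_1-\varsigma f_2]$ is $L_0$-smooth and bounded below.*

*Suppose that a sample is irregular with probability at most $\varepsilon_0/T_0$, and that*

$$w_{t+1}=w_t-h(\nabla F_0(w_t)+e_t),\qquad h=\frac1{2L_0},\qquad\sum_{t<T_0}\|e_t\|\le\varepsilon_0.$$

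*Then $\operatorname{sign}f_2(w_{T_0},x)=\varsigma$ for every regular sample.*

The construction stores an estimate of the axes at resolutions $r_0,r_1,\dots$, each twice as fine as the last.

### 1) Boxes and embeddings

Write $\hat x=(e^{2\mathrm ix_l})_{l\le d}\in\mathbb C^d$, and define $\hat\alpha$ likewise. Define the convex sets

$$\mathcal D_j(x)=\{u:\|u-\hat x\|_\infty\le(2j+1)\rho\},\qquad\mathcal D_j^*=\{u:\|u-\hat\alpha\|_\infty\le2j\rho\}.$$

For a regular sample, $\|\hat x-\hat\alpha\|_\infty\le\rho$, so

$$\mathcal D_j^*\subseteq\mathcal D_j(x)\subseteq\mathcal D_{j+1}^*.\tag{11}$$

For $\|u-\hat x\|_\infty\le1/4$, define the unit complex number

$$\Psi(u,x)=\exp\Big(\mathrm i\sum_l\big(x_l+\tfrac12\operatorname{Arg}(u_le^{-2\mathrm ix_l})\big)\Big).$$

For a regular sample and $u\in\mathcal D_{j_*}(x)$, we have $\operatorname{Arg}(u_le^{-2\mathrm ix_l})=\operatorname{Arg}(u_le^{-2\mathrm i\alpha_l})-2\xi_l$. The noise cancels, leaving

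$$\Psi(u,x)=\varsigma\,\Psi(u,\alpha).\tag{12}$$

Moreover, $\Psi(\cdot,\alpha)$ is $\sqrt d$-Lipschitz on $\mathcal D^*_{j_*+1}$, where every $|u_l|\ge3/4$.

Random Fourier features [22, Claim 1] give continuous maps $\gamma_0,\dots,\gamma_{j_*}$ into the unit sphere of dimension $O(d\log2d)$ such that

$$\Big|\langle\gamma_j(u),\gamma_j(u')\rangle-e^{-\|u-u'\|^2/(2r_j^2)}\Big|\le\delta^4\qquad\text{for }\|u\|,\|u'\|\le2\sqrt d.\tag{13}$$

### 2) Smooth lookup tables

Let $\psi_j=\gamma_{j+1}$ for $j<j_*$, and let $\psi_{j_*}=\Psi(\cdot,x)$, viewed in $\mathbb R^2$. Let $\mathcal K_j(x)$ be the convex hull of $\{(\gamma_j(u),\psi_j(u)):u\in\mathcal D_j(x)\}$. Define

$$W_j(a,a';x)=\max_{q\in\mathcal K_j(x)}\Big(\langle(a,a'),q\rangle-\frac{\delta^2}2\|q\|^2\Big).$$

The gradient of $W_j$ is the maximizer $q$. It has norm at most $\sqrt2$ and is $\delta^{-2}$-Lipschitz.

**Lemma 6.** *Let $u_0\in\mathcal D_j^*$, $\|a-\gamma_j(u_0)\|\le2\delta$, and $\|a'\|\le\delta^2$.*

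*(i) If $j<j_*$, any average of $\nabla_{a'}W_j$ over regular samples is within $\delta/4$ of $\gamma_{j+1}(u_1)$ for some $u_1\in\mathcal D^*_{j+1}$.*

*(ii) If $j=j_*$, then $|\varsigma\nabla_{a'}W_j-\Psi(u_0,\alpha)|\le13\delta$ for every regular sample.*

*Proof.* Fix a regular sample. Write the maximizer as $\mathbb E(\gamma_j(u),\psi_j(u))$ for a random $u\in\mathcal D_j(x)$. By (11), the table entry at $u_0$ is feasible. Comparing objective values gives

$$\mathbb E\langle a,\gamma_j(u)\rangle\ge\langle a,\gamma_j(u_0)\rangle-3\delta^2.$$

Hence $\mathbb E\|a-\gamma_j(u)\|^2\le10\delta^2$, and $\mathbb E\|\gamma_j(u)-\gamma_j(u_0)\|^2\le28\delta^2$. Using (13) and $2(1-e^{-t^2/2})\ge\frac34\min\{1,t^2\}$, we obtain

$$\mathbb E\min\{1,\|u-u_0\|^2/r_j^2\}\le40\delta^2.\tag{14}$$

For (ii), we have $|\Psi(u,\alpha)-\Psi(u_0,\alpha)|\le2\min\{1,\|u-u_0\|/r_{j_*}\}$. By (12) and (14), the error is at most $2\sqrt{40}\,\delta<13\delta$.

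For (i), consider the vectors $\mathbb E\gamma_{j+1}(u)$ arising from laws on $\mathcal D^*_{j+1}$ that satisfy (14). They form a compact convex set, so the average over samples is again of this form.

Replace $u$ by $u_0$ whenever $\|u-u_0\|>r_j$, and call the result $\tilde u$. This changes the mean of $\gamma_{j+1}$ by at most $80\delta^2$. Put $u_1=\mathbb E\tilde u\in\mathcal D^*_{j+1}$. Then $\mathbb E\|\tilde u-u_1\|^2\le160\delta^2r_{j+1}^2$.

Let $\gamma$ be the exact feature map of the Gaussian kernel of bandwidth $r_{j+1}$. Its second derivative in any unit direction has norm $\sqrt3/r_{j+1}^2$. Taylor expansion at $u_1$, where the linear term has mean zero, gives

$$\|\mathbb E\gamma(\tilde u)-\gamma(u_1)\|\le139\delta^2.$$

By (13), replacing $\gamma$ with $\gamma_{j+1}$ changes the square of this norm by at most $4\delta^4$. The total error is at most $220\delta^2<\delta/4$. ∎

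### 3) Proof of Lemma 5

The parameters are a clock $\tau$ and blocks $a_0,\dots,a_{j_*+1}$, the last of which lies in $\mathbb R^2$. Initially $a_0=\gamma_0(0)$ and everything else is zero. By (13), $a_0$ is within $\delta$ of $\gamma_0(\hat\alpha)$.

Given $h$, choose an integer $A$ and $\vartheta\in(0,1]$ with $h(1+\vartheta h)^A=1$. Stage $j<j_*$ consists of one step with potential $-W_j(a_j,a_{j+1};x)$, followed by $A$ steps with potential $-\frac\vartheta2\|a_{j+1}\|^2$. List these potentials as $H_0,\dots,H_{T_0-2}$, where $T_0=j_*(A+1)+1$. Also put

$$H_*=W_{j_*}(a_{j_*},a_{j_*+1};x)-W_{j_*}(a_{j_*},0;x).$$

Multiply each potential by a fixed smooth radial cutoff in the blocks it involves, equal to one up to radius three and to zero beyond radius four. Now define

$$f_1=-\frac{V(\tau)}h+\sum_{t=0}^{T_0-2}\chi(\tau-t)H_t,\qquad f_2=\chi_+(\tau-T_0+1)H_*.$$

The scalar functions are smooth and are chosen as follows.

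- $\chi$ equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.
- $\chi_+$ equals zero below $-\frac12$ and one above $-\frac14$.
- $V$ is bounded above, $0\le V'\le1$, $|V''|\le h$, and $V'=1$ on $(-\infty,T_0]$.

The gates in $f_1$ have disjoint supports. Thus $f_1\pm f_2$ is $L_0$-smooth for an absolute constant $L_0\ge\delta^{-2}$ that does not depend on $h$. Set $h=1/(2L_0)$. Then $A$ and $C_f$ are absolute constants, and $F_0$ is bounded below.

Replacing $\nabla F_0$ by its conditional expectation over regular samples changes each $e_t$ by at most $4C_f\varepsilon_0/T_0$. For small $\varepsilon_0$, we may therefore assume that all samples are regular and that $\sum_t\|e_t\|\le\delta^2$.

By induction, $|\tau_t-t|\le h\delta^2$. Indeed, the gates are locally constant at such points, so the clock gradient is $-1/h$. Only the scheduled potential acts in each step.

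We claim that at the start of stage $j$, the block $a_j$ is within $\delta$ of $\gamma_j(u_j)$ for some $u_j\in\mathcal D_j^*$. Assume this for some $j<j_*$. So far $a_{j+1}$ has received only errors, so $\|a_{j+1}\|\le h\delta^2$.

The first step of the stage adds $h\,\mathbb E\nabla_{a'}W_j$ to this block. The next $A$ steps multiply this contribution by $1/h$, and multiply each error term $he_t$ by at most $1/h$. By Lemma 6(i), the result is within $\delta/4+\delta^2\le\delta$ of some $\gamma_{j+1}(u_{j+1})$. The active cutoffs equal one throughout, so the claim follows.

Put $\omega=\Psi(u_{j_*},\alpha)$. By Lemma 6(ii), the last step produces a final block $v=a_{j_*+1}$ with $|v/h-\omega|\le14\delta$. In particular, $|v|\le\delta^2$. The same step moves $a_{j_*}$ by at most $3h\le\delta$, so Lemma 6(ii) still applies afterwards. For a regular sample,

$$\varsigma f_2=\int_0^1\big\langle v,\;\varsigma\nabla_{a'}W_{j_*}(a_{j_*},tv;x)\big\rangle\,dt>0,$$

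because both $v/h$ and the second vector lie within $14\delta$ of the unit vector $\omega$. ∎

## Appendix C: Proof of Theorem 3

### 1) The tasks

For a small constant $c_1$ and a large constant $C_1$, put

$$k'=\lfloor k/2\rfloor,\qquad G=\Big\lfloor\frac{c_1}{\Gamma\lambda^2}\Big\rfloor,\qquad K=Gk',\qquad d=\Big\lfloor\frac\phi{C_1K\lambda^2}\Big\rfloor.$$

The hypotheses give $G,d\ge1$, and $K$ copies of the model in Lemma 5 fit in $\phi$ parameters. Any remaining parameters are unused. Choosing $\sigma^2=c/\lambda^3$ makes the probability of an irregular sample at most $2de^{-\rho^2/(8\sigma^2)}\le\varepsilon_0/T_0$.

Index the copies by $(i,l)\in[G]\times[k']$. A task consists of hidden angles for every copy and a sign table $(E_{y,l})$. The finite label set is specified below.

To draw a sample, choose a group $i$ and a label $y$ independently and uniformly. For each $l$, draw an input (10) for copy $(i,l)$, with $b$ uniform subject to $\varsigma=E_{y,l}$. The full input consists of $i$ and these $k'$ inputs.

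The client-side model outputs $(z_{l,1},z_{l,2})=(f_1,f_2)/(2C_f)$ for each copy in group $i$, padded with zero if $k$ is odd. The server's loss is

$$\ell(z;y)=\frac1{\sqrt{2k'}}\sum_l(z_{l,1}-E_{y,l}z_{l,2}).$$

The Jacobian is block diagonal, so Assumption 2 holds. The objective is $\mu$ times the sum of the $K$ objectives $F_0$, where $\mu=1/(2C_fG\sqrt{2k'})$. It is $L$-smooth with $L=\mu L_0$. We take $\eta=h/\mu=1/(2L)$.

### 2) Proof of part (a)

Let $e_t$ be a client's gradient error, and let $e_t^{(j)}$ be its component in copy $j$. That copy follows the recursion of Lemma 5 with errors $e_t^{(j)}/\mu$. By Cauchy–Schwarz,

$$\frac1K\sum_j\Big(\sum_t\frac{\|e_t^{(j)}\|}\mu\Big)^2\le8C_f^2GT_0\sum_t\|e_t\|^2.$$

By (1) and Markov's inequality, the expected fraction of client–copy pairs whose total error exceeds $\varepsilon_0$ is at most $8C_f^2GT_0^2\Gamma/\varepsilon_0^2$. This is at most $0.05$ for small $c_1$. All other pairs classify every regular sample correctly. The test error is therefore at most $0.1$.

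### 3) Proof of part (b)

Choose all hidden angles and table entries independently and uniformly. It suffices to bound the average error over this random task.

*Reduction to fixed transcripts.* For each client and group, generate a pool of $m_0=\lceil CM/G\rceil$ samples. Reserve the first for testing, and supply training samples from the rest. Use $100(NGm_0)^2$ labels.

Since $M/G\ge\lambda^2$, a Chernoff bound and a union bound show that, with probability at least $0.95$, no pool is exhausted and all pool labels are distinct. Condition on labels and group indices with this property, and on all protocol randomness. After averaging over the table, the vectors $b$ in the pools are independent and uniform. In particular, the clients' pools are independent given the hidden angles $\alpha$.

Fix a string $\mathbf t\in\{0,1\}^S$. Let $X_{n,j}^{\mathbf t}=1$ if client $n$, on receiving $\mathbf t$, correctly classifies its test input for copy $j$. Otherwise let $X_{n,j}^{\mathbf t}=-1$. For fixed $\mathbf t$, the prediction depends only on that client's pools. Whatever the server knows, the test error is at least $(1-\mathrm{Adv})/2$, where

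$$\mathrm{Adv}=\mathbb E\max_{\mathbf t}\frac1{NK}\sum_{n,j}X_{n,j}^{\mathbf t}.$$

*A Fourier bound.* For a set $\mathcal S$ of copies, define $A_{n,\mathcal S}^{\mathbf t}(\alpha)=\mathbb E[\prod_{j\in\mathcal S}X_{n,j}^{\mathbf t}\mid\alpha]$. Put $\kappa=d\sigma^2/(2m_0)$. We claim that for $\mathcal S\ne\emptyset$,

$$\mathbb EA_{n,\mathcal S}^{\mathbf t}=0,\qquad\mathbb E|A_{n,\mathcal S}^{\mathbf t}|\le e^{-\kappa|\mathcal S|}.\tag{15}$$

In each of the $Kd$ angular coordinates, let $b$ be the test sample's bit and let $\bar\xi$ be the mean noise in the pool. The pool inputs are determined by three things:

- the point $\alpha+\pi b+\bar\xi$;
- the deviations of the noises from $\bar\xi$;
- the differences, modulo two, of the bits from $b$.

The last two are independent of $(\alpha,b,\bar\xi)$. Averaging them out gives

$$A_{n,\mathcal S}^{\mathbf t}(\alpha)=\mathbb E_{b,\bar\xi}\Big[Z(\alpha+\pi b+\bar\xi)\prod_{j\in\mathcal S}(-1)^{|b^{(j)}|}\Big]$$

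for some function $Z$ on the torus with $|Z|\le1$. Here $|b^{(j)}|$ is the sum of the test bits of copy $j$.

Averaging over $b$ removes every Fourier frequency $q$ that is not odd in all $d|\mathcal S|$ coordinates belonging to $\mathcal S$. Averaging over $\bar\xi$ multiplies the coefficient at $q$ by $e^{-\sigma^2\|q\|^2/(2m_0)}$. Every surviving frequency has $\|q\|^2\ge d|\mathcal S|$, so Parseval's identity proves (15).

Our parameters satisfy $K\ge ck/(\Gamma\lambda^2)$ and $\kappa\ge c\phi/(kM\lambda^5)$. Thus (3) implies

$$S\le c_2K\min\{N,1+\kappa\},\tag{16}$$

where $c_2$ can be made as small as needed. We show that $\mathrm{Adv}\le0.1$, splitting into two cases at a large constant $C_2$.

*Case $\kappa\le C_2$.* By the first part of (15), $(X_{n,j}^{\mathbf t})_j$ is uniform on $\{\pm1\}^K$ for each $n$ and $\mathbf t$. The sub-Gaussian maximal inequality, applied to each client, gives $\mathrm{Adv}\le\sqrt{2S/K}\le0.1$.

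*Case $\kappa>C_2$.* Put $\beta=10^{-4}$ and

$$Y^{\mathbf t}(\alpha)=\frac1N\sum_n\sum_{|\mathcal S|>\beta K}|A_{n,\mathcal S}^{\mathbf t}(\alpha)|.$$

By (15), (16), and Markov's inequality,

$$\Pr\big[\max_{\mathbf t}Y^{\mathbf t}>\beta\big]\le\beta^{-1}2^{S+K}e^{-\kappa\beta K}\le0.01.$$

Fix $\alpha$ outside this event. The number of sets of size at most $\beta K$ is at most $e^{0.0011K}$. For $u>0$, expand $e^{uX}=\cosh u\,(1+X\tanh u)$. Independence across clients and the arithmetic–geometric mean inequality give

$$\mathbb E\Big[e^{u\sum_{n,j}X^{\mathbf t}_{n,j}}\;\Big|\;\alpha\Big]\le e^{NKu^2/2}\big(e^{0.0011K}+\beta\big)^N\le e^{NK(u^2/2+0.0012)}.$$

Sum over $\mathbf t$, apply Jensen's inequality, and optimize $u$. Since $S\le10^{-3}NK$,

$$\mathrm{Adv}\le0.01+\sqrt{2\Big(\frac{S\ln2}{NK}+0.0012\Big)}<0.1.$$

In both cases the conditional test error is at least $0.45$. Removing the conditioning leaves an error of at least $0.95\cdot0.45>0.4$. ∎
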